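# A Tight Trade-off Between Size and Rademacher Complexity for Semidefinite Relaxations of Constrained Matrix Factorization

Claude

*Autonomous unpublished manuscript*

**SUMMARY** Moridomi, Hatano and Takimoto showed that the $N\times M$ matrices whose rows are convex combinations of $K$ vectors in $[-B,B]^M$ have Rademacher complexity $O(B\sqrt{(MK+N\log K)/T})$ on $T$ entries. We determine how much of this bound can be kept by a larger class described by a semidefinite program of given size. Let $N=\lceil M^\alpha\rceil$ with $\alpha>1$, allow size $N^3\exp(M^\beta)$ with $0\le\beta<1$, and suppose that $r<(\alpha-\beta)/(1-\beta)<r+1$ for an integer $r$. For large $M$ and $2\le K\le M^\kappa$, where $\kappa=\kappa(\alpha,\beta)>0$, the least possible complexity is $\Theta_r(B\min\{1,\sqrt{K^{1/r}N/T}\})$ for every $T$. The lower bound is unconditional, covers all semidefinite programs of that size, and holds under uniform sampling.

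**key words:** matrix completion, collaborative filtering, Rademacher complexity, semidefinite relaxation, extension complexity

## 1. Introduction

In collaborative filtering, a learner sees $T$ entries of an $N\times M$ rating matrix and predicts the others. Moridomi, Hatano and Takimoto [1] studied the hypothesis that every user is a convex combination of $K$ model users with ratings in $[-B,B]$. They bounded the Rademacher complexity of this class by $O(B\sqrt{(MK+N\log K)/T})$ and gave a matching lower bound. When users far outnumber items, each user costs $\log K$ ratings, compared with $K$ under a rank constraint alone.

Their class is not convex, and their experiments find only local minimizers. The standard remedy is to enlarge the class to a set described by a semidefinite program. The max-norm ball is such a set, but its bound returns to $K$ ratings per user. This raises the question of how close a semidefinite program of a given size can come to $\log K$.

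We answer it as follows. Fix $\alpha>1$ and $0\le\beta<1$ such that $(\alpha-\beta)/(1-\beta)$ is not an integer, and put

$$r=\Big\lfloor \frac{\alpha-\beta}{1-\beta}\Big\rfloor .$$

Let $N=\lceil M^\alpha\rceil$ with $M$ large, and allow every program of size at most $N^3\exp(M^\beta)$.

**All sample sizes:** For $K$ up to a small power of $M$, the least Rademacher complexity is $B\min\{1,\sqrt{K^{1/r}N/T}\}$, up to a factor depending only on $r$. In particular, if $\alpha+\beta<2$, no such program improves on the max-norm bound by more than a constant factor.

**Absolute constants:** For fixed $K$ and sufficiently large $T/N$, the least complexity is $\Theta(B\sqrt{sK^{1/s}N/T})$ with $s=\min\{r,\lfloor\log_2K\rfloor\}$ and absolute constants. So for large fixed $K$, the rate of [1] is reached only at $\beta=1-\Theta((\alpha-1)/\log K)$, where the programs have nearly exponential size.

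The lower bound plants a matrix of the class in the Rademacher signs so that low-degree statistics hardly change. We combine this with a recent rank bound of Pelleriti and Pokutta [2]. The upper bound uses a tensor-power operator that represents a *truncated* moment of each user's correlation. The truncation makes the two bounds meet at every sample size.

## 2. Related Work

The class of [1] lies in the max-norm ball of radius $B\sqrt K$, which has complexity $O(B\sqrt{K(N+M)/T})$ [3]. The closest earlier upper bound is due to Hazan and Ma [4], who relaxed the same factorization by sums of squares for dictionary learning. At fixed accuracy, they need $\tilde O(K^{1/p})$ entries per row once there are $M^{O(p)}$ rows. The form $K^{1/r}$ is thus theirs. We find the exact exponent as a function of the aspect ratio and the program size, and prove that no program improves it.

Barak and Moitra [5] related the Rademacher complexity of sum-of-squares relaxations to the refutation of random constraints. The threshold $N\approx\ell(M/\ell)^r$ that appears below is the one for refuting random $2r$-XOR at degree $\ell$ [6], [7]. The role of bounded independence in our lower bound follows [7], and the tensor powers in our upper bound are in the spirit of [8], [9]. Even [10] gave low-degree barriers for recovering planted clusters from incomplete data, which is an estimation problem.

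Lower bounds for arbitrary semidefinite programs began with Lee, Raghavendra and Steurer [11]. Kothari and Lin [12] obtained nearly exponential bounds for constraint satisfaction, and Pelleriti and Pokutta [2] built on their method to prove the theorem that we use. It requires exactly $k$-wise uniform strings, whereas our planted signs are only approximately uniform. Lemma 4 bridges this gap. The idea of quiet planting as an obstacle to certification comes from [13], and the moment matching in Appendix A follows ideas of [14], [15].

## 3. Preliminaries

### 3.1 Problem Setting

Let $K\ge2$ and $L=\lfloor\log_2K\rfloor$. The first class of [1] is

$$\mathcal X=\{UV^{\mathsf T}: U\in[0,1]^{N\times K},\ \|U_{i,:}\|_1=1\ \forall i,\ V\in[-B,B]^{M\times K}\}.$$

The second class $\tilde{\mathcal X}\supseteq\mathcal X$ allows any real $U$ with $\|U_{i,:}\|_1\le1$. For a sample $S=((i_t,j_t))_{t\le T}$ and independent uniform signs $\sigma_t$, let

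$$\hat R_S(\mathcal Y)=\frac1T\,\mathbb E_\sigma\sup_{Y\in\mathcal Y}\sum_{t=1}^T\sigma_tY_{i_t,j_t}.$$

We write $R_T(\mathcal Y)$ for its expectation when the entries are drawn independently and uniformly. Averaging over subsamples shows that $R_T$ is non-increasing in $T$.

A class $\mathcal Y\subseteq[-B,B]^{N\times M}$ has *size* $q$ if

$$\mathcal Y=\{Y:\exists w,\ \mathcal A(Y,w)\succeq0\}$$

for an affine map $\mathcal A$ into the symmetric $q\times q$ matrices. Linear equations are free, and the coefficients are arbitrary reals. Restricting to the box loses nothing: intersecting a class with it adds $2NM$ to the size and does not increase the complexity. By scaling, we take $B=1$ in all proofs.

### 3.2 Relation to Generalization Bounds

An upper bound on $\hat R_S$ gives a generalization bound for every bounded Lipschitz loss [1, Theorem 1].

There is also a converse. Let $P$ and $P_T$ denote the true and empirical averages of the entries. Centering and symmetrization give

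$$R_T(\mathcal Y)\le \mathbb E\sup_{Y}(P_T-P)Y+\mathbb E\sup_Y(P-P_T)Y+B/\sqrt T .$$

The two suprema are the largest generalization gaps in $\mathcal Y$ under the absolute loss, for the constant true matrices $B$ and $-B$. Hence one of these gaps has expectation at least $(R_T(\mathcal Y)-B/\sqrt T)/2$. Our lower bound therefore limits uniform convergence bounds however they are proved.

### 3.3 Tools

For $z\in\{\pm1\}^T$ and $F\subseteq[T]$, write $z^F=\prod_{t\in F}z_t$. A random string is *$k$-wise uniform* if any $k$ or fewer of its coordinates are jointly uniform. The noise operator $\mathsf N_\rho$ multiplies $z^F$ by $\rho^{|F|}$. For $f$ of degree at most $k$ and $0\le\rho\le1$, we have [16, Chapter 9]

$$\|\mathsf N_\rho f\|_2\le\|f\|_{1+\rho^2},\qquad \|f\|_2\le e^k\|f\|_1,\qquad \Pr[f>\mathbb Ef]\ge \tfrac14e^{-2k},\tag{1}$$

the last for nonconstant $f$.

The psd rank of a matrix $\Gamma$ is the least order of positive semidefinite matrices $P_a,Q_b$ with $\Gamma_{a,b}=\operatorname{tr}(P_aQ_b)$. If $\Gamma$ lists the slacks of points of a class of size $q$ in linear inequalities valid on that class, then its psd rank is at most $q+1$ ([17]; see also [2, Theorem 2.4]).

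**Theorem 1** (Pelleriti and Pokutta [2, Main Theorem 1]). *There are absolute constants $c_1,c_2>0$ with the following property. Let $a$ and $b$ be uniform on two finite sets, and let $\phi(a),\psi(b)\in\{\pm1\}^T$ both be $2D$-wise uniform, where $D\ge1$. Let $f_b$ be polynomials of degree at most $D$ such that $\Gamma_{a,b}=f_b(\phi(a))\in[0,1]$. If $\mathbb E_b(\mathsf N_{\rho^2}f_b)(\psi(b))\le-\delta$ for some $0<\rho<1$ and $\delta>0$, then*

$$\delta\exp\big(c_1D(1-\rho)^{3/2}\big)\le c_2(\operatorname{rank}_{\rm psd}\Gamma)^2 .$$

The maps $\phi,\psi$ need not be injective, so the theorem covers all finite distributions with rational probabilities.

## 4. Generalization Bounds for a Family of Semidefinite Classes

A *pseudo-measure of level $\ell$* is a linear functional $\mu$ on the functions of $v\in\{\pm1\}^M$ of degree at most $2\ell$, such that $\mu(f^2)\ge0$ whenever $\deg f\le\ell$. Let $\mathcal Y_\ell$ consist of the matrices $Y_{i,j}=B\mu_i(v_j)$, where

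- $\mu_i$ and $\mu_0-\mu_i$ are pseudo-measures of level $\ell$ for each $i\in[N]$, and
- $\mu_i(1)=1$ for each $i\in[N]$, and $\mu_0(1)=2K$.

**Lemma 1.** *The class $\mathcal Y_\ell$ contains $\tilde{\mathcal X}$ and has size at most $2N(M+1)^\ell$.*

*Proof.* Each of the $2N$ pseudo-measure conditions says that a moment matrix of order at most $(M+1)^\ell$ is positive semidefinite. Also $|\mu_i(v_j)|\le1$, since $\mu_i((1\pm v_j)^2)\ge0$.

Given $UV^{\mathsf T}\in\tilde{\mathcal X}$, consider the $2K$ product distributions on $\{\pm1\}^M$ with means $\pm V_{:,k}$, and let $\mu_0$ be their sum. Row $i$ is a convex combination of these means. Let $\mu_i$ be the same combination of the distributions. ∎

**Lemma 2.** *Let $\|u\|_2\le1$ and $\xi=\langle u,v\rangle$. If a polynomial $P$ of degree at most $2\ell$ is nonnegative on $[-\sqrt M,\sqrt M]$, then $\mu(P(\xi))\ge0$ for every pseudo-measure $\mu$ of level $\ell$.*

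*Proof.* By the Markov–Lukács theorem, $P=P_0+(M-\xi^2)P_1$, where $P_0$ and $P_1$ are sums of squares of degrees at most $2\ell$ and $2\ell-2$. On the cube, $M-\xi^2=v^{\mathsf T}(I-uu^{\mathsf T})v$ is a sum of squares of linear forms. ∎

**Lemma 3.** *Let $0\preceq A_i\preceq I$ be independent random matrices of order $D$. Let $\Lambda$ be the positive part of the largest eigenvalue of $H=\sum_i(A_i-(e-1)\mathbb EA_i)$. Then $\mathbb E\Lambda\le\ln(1+D)$.*

*Proof.* We have $\log\mathbb Ee^{A_i}\preceq(e-1)\mathbb EA_i$. Repeated use of $\mathbb E\operatorname{tr}e^{G+A}\le\operatorname{tr}e^{G+\log\mathbb Ee^A}$ for fixed symmetric $G$ [18] gives $\mathbb E\operatorname{tr}e^H\le D$. So $\mathbb Ee^\Lambda\le1+D$, and Jensen's inequality applies. ∎

**Theorem 2.** *Let $r,\ell$ be integers with $1\le r\le\ell\le M/K^2$, and suppose that $N\ge\ell(M/\ell)^r\ln(2M)$. Then for every sample $S$,*

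$$\hat R_S(\mathcal Y_\ell)\le54B\sqrt{\frac{rK^{1/r}N}{T}} .$$

*Proof.* The hypotheses imply $N\ge M$. The claim is trivial for $T<N$, so let $T\ge N$ and $n=\lceil T/N\rceil$.

Split the sample points of each row into pieces of at most $n$ points, with at most $2N$ pieces in total. In this proof, $i$ indexes the pieces, and $\mu_i$ is the pseudo-measure of the row containing piece $i$. Put

$$g_i=\sum_{t\in\text{piece }i}\sigma_te_{j_t},\qquad \rho_i^2=\max\{\|g_i\|_2^2,n\},\qquad u_i=g_i/\rho_i,\qquad \xi_i=\langle u_i,v\rangle .$$

Then $T\hat R_S=\mathbb E\sup\sum_i\rho_i\mu_i(\xi_i)$, and $\mathbb E\sum_i\rho_i^2\le4nN$.

Let $p(s)=\Pr[\mathrm{Bin}(\ell,s)\ge r]$, a polynomial of degree at most $\ell$. We have

$$p(s)\le\tbinom\ell rs^r\ \text{ on }[0,1],\qquad p(s)\ge\tfrac1e\tbinom\ell rs^r\ \text{ on }[0,1/\ell].$$

Put $\gamma=eM^r/\binom\ell r$. Treating the cases $\xi^2\le M/\ell$ and $\xi^2>M/\ell$ separately gives, for all $a>0$ and $|\xi|\le\sqrt M$,

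$$\xi\le a+\frac{\gamma\,p(\xi^2/M)}{a^{2r-1}}+\sqrt{\ell/M}\,\xi^2 .$$

Apply Lemma 2 to $\mu_i$ and to $\mu_0-\mu_i$, and optimize over $a$. With $m_i=\gamma\mu_0(p(\xi_i^2/M))$, we obtain

$$\mu_i(\xi_i)\le2m_i^{1/(2r)}+\sqrt{\ell/M}\,\mu_0(\xi_i^2).\tag{2}$$

*The first term.* Let $A_i$ be the sum, over all $J\subseteq[\ell]$ with $|J|\ge r$, of the $\ell$-fold tensor product with factor $u_iu_i^{\mathsf T}$ at positions in $J$ and $I-u_iu_i^{\mathsf T}$ elsewhere. These matrices are independent, and $0\preceq A_i\preceq I$.

For $\varphi=(v/\sqrt M)^{\otimes\ell}$, we have $\varphi^{\mathsf T}A_i\varphi=p(\xi_i^2/M)$. Hence $m_i=\gamma\langle W,A_i\rangle$, where $W=\mu_0(\varphi\varphi^{\mathsf T})$ is positive semidefinite with trace $2K$.

The function $v\mapsto\mathbb E\langle g_i,v\rangle^{2r}$ is constant on the cube, with value at most $(2r-1)!!\,n^r\le(rn)^r$. So for every fixed $\mu_0$, Lemma 2 gives

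$$\gamma\langle W,\mathbb EA_i\rangle\le e\,\mathbb E\mu_0(\xi_i^{2r})\le2eKr^r .$$

Moreover $\gamma\le er^r(M/\ell)^r$. Lemma 3 with $D=M^\ell$ now yields

$$\mathbb E\sup\sum_im_i\le2eKr^r\big(2(e-1)N+(M/\ell)^r\ell\ln(2M)\big)\le25Kr^rN .$$

By Hölder's and Jensen's inequalities,

$$\mathbb E\sup\sum_i2\rho_im_i^{1/(2r)}\le2\sqrt{4nN}\,(2N)^{\frac{r-1}{2r}}(25Kr^rN)^{\frac1{2r}}\le20N\sqrt{nrK^{1/r}} .$$

*The second term.* The matrix $\mu_0(vv^{\mathsf T})/(2K)$ is positive semidefinite with unit diagonal. Nesterov's $\pi/2$ theorem [19] therefore gives

$$\sum_i\rho_i\mu_0(\xi_i^2)\le\frac1{\sqrt n}\,\mu_0\Big(\sum_i\langle g_i,v\rangle^2\Big)\le\frac{\pi K}{\sqrt n}\max_{v\in\{\pm1\}^M}\sum_i\langle g_i,v\rangle^2 .$$

For each $v$, we have $\mathbb E\exp(\langle g_i,v\rangle^2/(4n))\le\sqrt2$. So the maximum has expectation at most $4n(M+N)\ln2$. Since $K\sqrt{\ell/M}\le1$, the second term of (2) contributes at most $18N\sqrt n$.

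Adding the two contributions and using $n\le2T/N$ proves the theorem. ∎

## 5. A Matching Lower Bound on the Rademacher Complexity

### 5.1 Planted Signs

We first show that a small program cannot keep the random signs much less correlated with its class than planted signs whose low-degree moments are small.

**Lemma 4.** *There are absolute constants $\lambda\ge1$ and $C_0\ge3$ with the following property. Let $\mathcal V\subseteq[-1,1]^T$ be a linear image of a class of size $q$, and put $h(\sigma)=\sup_{y\in\mathcal V}\langle\sigma,y\rangle$. Let $k\ge C_0\ln(2q)$ be an even integer. Suppose that a random pair $(Z,Y)\in\{\pm1\}^T\times\mathcal V$ has finite support and rational probabilities, and satisfies*

$$\sum_{|F|\le k}\lambda^{|F|}(\mathbb EZ^F)^2\le4 .\tag{3}$$

*Then $\mathbb E_\sigma h(\sigma)\ge\frac18\mathbb E\langle Z,Y\rangle-3\sqrt{kT}$.*

*Proof.* Take $\lambda=\max\{1,24/c_1\}$, and put $\tau=\mathbb Eh+3\sqrt{kT}>0$. Suppose for a contradiction that $\tau<\frac18\mathbb E\langle Z,Y\rangle$. We construct the rows and columns for Theorem 1.

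*Rows.* Let $\mathcal G=\{\sigma:h(\sigma)\le\tau,\ h(-\sigma)\le\tau\}$. By McDiarmid's inequality, its complement has probability at most $2e^{-9k/2}<\frac14e^{-2k}$.

Some $k$-wise uniform distribution is supported on $\mathcal G$. Otherwise, separation would give a polynomial of degree at most $k$ and mean zero that is negative on $\mathcal G$, contradicting the last part of (1). The constraints are rational, so the distribution can be taken rational. We use it for the row strings.

*Columns.* Let $f\ge0$ have degree at most $k$. By (3), Cauchy–Schwarz, (1) and Hölder's inequality,

$$\mathbb Ef(Z)\le2\|\mathsf N_{1/\sqrt\lambda}f\|_2\le2\|f\|_{1+1/\lambda}\le2\|f\|_1^{\frac{\lambda-1}{\lambda+1}}\|f\|_2^{\frac2{\lambda+1}}\le2e^{2k/\lambda}\,\mathbb E_\sigma f(\sigma).$$

Choose a rational $\eta$ between $\frac14e^{-2k/\lambda}$ and $\frac12e^{-2k/\lambda}$. The functional $f\mapsto\mathbb E_\sigma f(\sigma)-\eta\,\mathbb Ef(Z)$ is then nonnegative on all such $f$. By Farkas' lemma, it agrees on polynomials of degree at most $k$ with a nonnegative rational measure $\nu$ on the cube, of mass $1-\eta$. Thus $\eta\,\mathrm{law}(Z)+\nu$ is $k$-wise uniform.

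With probability $\eta$, a column has string $Z$ and polynomial

$$f_Y(\sigma)=\frac{\tau-\langle\sigma,Y\rangle}{2\tau}.$$

Otherwise, it has a string drawn from $\nu/(1-\eta)$ and the zero polynomial.

*Conclusion.* The resulting matrix has entries in $[0,1]$. Apart from zero columns, it is a slack matrix of valid inequalities, so its psd rank is at most $q+1$. Also,

$$\eta\,\mathbb E(\mathsf N_{1/4}f_Y)(Z)=\eta\,\frac{\tau-\frac14\mathbb E\langle Z,Y\rangle}{2\tau}\le-\frac\eta2 .$$

Theorem 1 with $\rho=1/2$ and $D=k/2$ gives

$$\tfrac18e^{c_1k/12}\le\tfrac18e^{-2k/\lambda+c_1k/6}\le c_2(q+1)^2 .$$

This is false when $C_0$ is large enough. ∎

### 5.2 Designs

The following object describes what we plant in a single row. An *$(r,K)$-design of length $d$ and value $\theta\ge1$* is a random pair $(\zeta,c)\in\{\pm1\}^d\times\{\pm1\}^d$ with rational probabilities such that

- $\zeta$ is $(2r+1)$-wise uniform,
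- $c$ takes at most $K$ values, and
- $\mathbb E\langle\zeta,c\rangle\ge\sqrt{\theta d}$.

**Lemma 5.** *Let $r\ge1$, $K\ge2$ and $s=\min\{r,L\}$.*

(a) *There is an $(r,K)$-design with $\theta=d$ and $K^{1/r}/4\le d\le K$.*

(b) *There is an $(r,K)$-design with $\theta\ge sK^{1/s}/1000$ whose length is bounded by a function of $K$.*

*Proof.* Part (a) is the classical BCH construction [20]. Let $m\ge0$ be the largest integer with $1+rm\le L$, and put $d=2^m$. Then $K^{1/r}/4\le d\le K$. If $m=0$, let $\zeta=c$ be one uniform sign.

Otherwise, consider the vectors $w_z=(1,z,z^3,\dots,z^{2r-1})\in\mathbb F_2^{1+rm}$ for $z\in\mathbb F_{2^m}$. A nonempty set of them that sums to zero has even size, and its power sums of orders $1,\dots,2r$ vanish. By the Vandermonde determinant, it has at least $2r+2$ elements. Take $\zeta_z=c_z=(-1)^{\langle u,w_z\rangle}$ for uniform $u\in\mathbb F_2^{1+rm}$.

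Part (b) is proved in Appendix A. ∎

### 5.3 The Lower Bound

**Theorem 3.** *There is an absolute constant $C$ such that the following holds. Let $N\ge M$ and $r\ge1$, and suppose that an $(r,K)$-design of length $d$ and value $\theta$ exists. If $\mathcal Y\supseteq\mathcal X$ has size $q$, where*

$$N(\ln2q)^r\le\Big(\frac M{Cd^3}\Big)^{r+1},\tag{4}$$

*then for every $T$,*

$$R_T(\mathcal Y)\ge\frac B{100}\sqrt{\frac{\theta N}{\max\{T,dN\}}} .$$

*Proof.* By monotonicity we may assume $T\ge dN$. Let $C_1=\max\{10^5,240\lambda^2\}$ and $C=2C_0C_1$. Let $k$ be the least even integer with $k\ge C_0\ln2q$. Then $k\le2C_0\ln2q$, and (4) gives

$$Nk^r\le\big(M/(C_1d^3)\big)^{r+1}.\tag{5}$$

Since $N\ge M$, it follows that $k\le M/(C_1d^3)$. In particular, $d\le M$ and $k\le10^{-5}N$.

Choose $d$ disjoint groups of $n=\lfloor M/d\rfloor\ge M/(2d)$ columns each. For $b=(i,a)\in[N]\times[d]$, let the *block* $J_b$ be the set of $t$ such that $i_t=i$ and $j_t$ lies in group $a$. We condition on all blocks. The columns $j_t$ of points in blocks remain independent and uniform within their groups.

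*The planted pair.* Draw $x\in\{\pm1\}^M$ uniformly, and an independent copy $(\zeta^i,c^i)$ of the design for each row $i$. Put $X_{i,j}=c^i_ax_j$ when $j$ is in group $a$, and $X_{i,j}=0$ when $j$ is in no group. Given $x$, the rows of $X$ take at most $K$ values, so $X\in\mathcal X$.

Let $Y_t=X_{i_t,j_t}$. Given these choices, draw $Z=z\in\{\pm1\}^T$ with probability

$$2^{-T}\prod_{b=(i,a)}\Big(1+\zeta^i_a\operatorname{sgn}\sum_{t\in J_b}z_tx_{j_t}\Big),$$

where $\operatorname{sgn}0=0$. This is a distribution, because the factors are nonnegative, have mean one, and involve disjoint coordinates.

*Its correlation.* Let $G_b=\sum_{t\in J_b}\sigma_t$. Then

$$\Psi:=\mathbb E\langle Z,Y\rangle=\sum_{b=(i,a)}\mathbb E[\zeta_ac_a]\;\mathbb E_\sigma|G_b| ,$$

which depends only on the blocks.

When the sample is also random, all $G_b$ have the same law. Their second moment is $\omega=Tn/(NM)\ge T/(2dN)\ge1/2$, and their fourth moment is at most $\omega+3\omega^2\le5\omega^2$. By Hölder's inequality, $\mathbb E|G_b|\ge\sqrt{\omega/5}$. Hence

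$$\mathbb E_S\Psi\ge N\sqrt{\theta d}\,\sqrt{T/(10dN)}=\sqrt{\theta NT/10}.\tag{6}$$

*Its low-degree moments.* Let $\hat f_b$ be the Fourier transform of $\operatorname{sgn}\sum_{t\in J_b}z_t$. Then $\hat f_b(\emptyset)=0$ and $\sum_A\hat f_b(A)^2\le1$.

Let $F\subseteq[T]$ have size $s$, where $1\le s\le k$. If $F$ contains a point outside all blocks, then $\mathbb EZ^F=0$. Otherwise, with $F_b=F\cap J_b$,

$$\mathbb EZ^F=\Big(\prod_{b:F_b\ne\emptyset}\hat f_b(F_b)\Big)\Big(\prod_i\mathbb E\prod_{a:F_{(i,a)}\ne\emptyset}\zeta_a\Big)\Big(\mathbb E\prod_{t\in F}x_{j_t}\Big).$$

The second factor has absolute value at most one. It vanishes unless every row met by $F$ is met in at least $2r+2$ blocks. In that case, $F$ meets $w\le s/(2r+2)$ rows.

The third factor is one if $F$ can be split into pairs with equal columns, and zero otherwise. There are at most $s^{s/2}$ pairings. So over the choice of columns, this factor is one with probability at most $(s/n)^{s/2}$.

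For a given set of blocks met by $F$, the squares of the first factor sum to at most one. It remains to count these sets. The rows can be chosen in at most

$$\Big(\frac{e(2r+2)N}{s}\Big)^{s/(2r+2)}\le2^s\Big(\frac Ns\Big)^{s/(2r+2)}$$

ways. Given $w$ rows, the blocks can be chosen in at most

$$\sum_{j\le s}\binom{dw}j\le d^s(1+1/d)^{dw}\le(ed)^s$$

ways. Averaging over the columns and using (5), we obtain

$$\mathbb E\sum_{|F|=s}(\mathbb EZ^F)^2\le\Big(\frac{60d^3}{M}\,(Ns^r)^{1/(r+1)}\Big)^{s/2}\le(2\lambda)^{-s}.$$

By Markov's inequality, (3) holds with conditional probability at least $1/2$.

*Conclusion.* When (3) holds, Lemma 4 applied to the restriction of $\mathcal Y$ to the sample gives $T\hat R_S(\mathcal Y)\ge\Psi/8-3\sqrt{kT}$. In all cases $\hat R_S(\mathcal Y)\ge0$. Averaging first over the columns and then over the blocks, and using (6), we get

$$TR_T(\mathcal Y)\ge\frac12\Big(\frac18\sqrt{\theta NT/10}-3\sqrt{10^{-5}NT}\Big)\ge\frac{\sqrt{\theta NT}}{100}.\qquad∎$$

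## 6. The Trade-off Between Size and Complexity

**Corollary 4.** *Fix $\alpha>1$ and $0\le\beta<1$ such that $r<(\alpha-\beta)/(1-\beta)<r+1$ for an integer $r$. Let $N=\lceil M^\alpha\rceil$, and let $R^*$ be the infimum of $R_T(\mathcal Y)$ over all classes $\mathcal Y\supseteq\mathcal X$ of size at most $N^3\exp(M^\beta)$.*

(a) *There is $\kappa>0$ such that, for all large $M$, all $2\le K\le M^\kappa$ and all $T$,*

$$R^*=\Theta_r\Big(B\min\Big\{1,\sqrt{K^{1/r}N/T}\Big\}\Big).$$

(b) *Fix $K\ge2$ and let $s=\min\{r,L\}$. There is $d(K)$ such that, for all large $M$ and all $T\ge d(K)N$,*

$$R^*=\Theta\Big(B\sqrt{sK^{1/s}N/T}\Big),$$

*with absolute constants.*

*Both statements remain true with $\tilde{\mathcal X}$ in place of $\mathcal X$, or with $\max_S\hat R_S$ in place of $R_T$.*

*Proof.* For the upper bounds, take $\ell=r$ if $\beta=0$, and $\ell=\lfloor M^\beta/\ln(M+1)\rfloor$ otherwise. By Lemma 1, $\mathcal Y_\ell$ is within the size limit for large $M$. Since $\beta+r(1-\beta)<\alpha$, Theorem 2 applies with $r$ and with every smaller positive integer, provided that $\kappa<(1-\beta)/2$.

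For the lower bounds, the left side of (4) is at most $M^{\alpha+r\beta+o(1)}$, and $\alpha+r\beta<r+1$. So (4) holds for all $d\le M^\kappa$ when $\kappa$ is small enough. Apply Theorem 3 with the designs of Lemma 5(a) and 5(b), respectively.

The last assertion follows because Theorem 2 holds for every sample and $\mathcal X\subseteq\tilde{\mathcal X}\subseteq\mathcal Y_\ell$. ∎

In part (b), the cost per user $sK^{1/s}$ is $O(\log K)$ exactly when $s=\Omega(\log K)$. Since $r=1+\lfloor(\alpha-1)/(1-\beta)\rfloor$, for $K$ large in terms of $\alpha$ the rate of [1] is reached at

$$\beta=1-\Theta\Big(\frac{\alpha-1}{\log K}\Big).$$

## 7. Conclusion

For matrices with polynomially more users than items and with few model users, we determined the best Rademacher complexity of a semidefinite relaxation of the classes of [1], from polynomial to nearly exponential size. The cost per user falls from $K$ to $\log K$ in discrete steps, and the classes $\mathcal Y_\ell$ are optimal on each step.

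Corollary 4 does not cover integer values of $(\alpha-\beta)/(1-\beta)$, or $K$ beyond a small power of $M$. For larger $K$, Theorem 3 still applies with shorter designs, but we have no matching upper bound. Our lower bound also concerns semidefinite classes and uniform convergence over them. It makes no claim about arbitrary polynomial-time learners.

## Appendix A: Proof of Lemma 5(b)

Taking $\zeta=c$ uniform on $\{\pm1\}^L$ gives, for every $r$, a design of value $L\ge s$. This suffices when $sK^{1/s}\le1000L$, and in particular when $s=L$ or $K^{1/s}<2e$. So we may assume that

$$s=r<L,\qquad K^{1/r}\ge2e,\qquad rK^{1/r}>1000 .$$

Put $x^2=rK^{1/r}/e$.

*A one-dimensional law.* Let $\mathrm{He}_j$ be the probabilists' Hermite polynomials, and let $t=r/x^2\le1/2$. Mehler's formula gives

$$\sum_{j\le r}\frac{\mathrm{He}_j(x)^2}{j!}\le\frac{t^{-r}}{\sqrt{1-t^2}}\,e^{tx^2/(1+t)}\le2K .$$

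Hence $f(x)^2\le2K\,\mathbb Ef(g)^2$ for a standard Gaussian $g$ and every polynomial $f$ of degree at most $r$. The functional $f\mapsto\mathbb Ef(g)-f(x)/(4K)$ is therefore strictly positive on nonzero squares of degree at most $2r$. By the truncated Hamburger moment theorem [21], it agrees up to degree $2r$ with a finitely supported nonnegative measure.

Add an atom of mass $1/(4K)$ at $x$ and symmetrize. We obtain a random variable $\xi$ that has the Gaussian moments up to order $2r+1$ and satisfies $\Pr[|\xi|\ge x]\ge1/(4K)$.

*A rotation.* Let $H$ be a Hadamard matrix of order $K'=2^{L-1}>K/4$, and put $\Phi(z)=\|Hz\|_\infty/\sqrt{K'}$. Let $\xi_1,\dots,\xi_{K'}$ be independent copies of $\xi$, and let

$$G=H^{\mathsf T}(\xi_1,\dots,\xi_{K'})^{\mathsf T}/\sqrt{K'} .$$

Then $G$ has the moments of a standard Gaussian vector up to total degree $2r+1$, and

$$\mathbb E\Phi(G)=\mathbb E\max_a|\xi_a|\ge(1-e^{-1/16})\,x>x/17 .\tag{7}$$

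*Passing to signs.* For $\zeta\in\{\pm1\}^{K'\times m}$, let $z(\zeta)\in\mathbb R^{K'}$ be its vector of row sums divided by $\sqrt m$. We claim that for some $m$, there is a $(2r+1)$-wise uniform $\zeta$ with $\mathbb E\Phi(z(\zeta))\ge x/18$.

Suppose not. By linear programming duality, for each $m$ there is a polynomial of degree at most $2r+1$ that dominates $\Phi(z(\zeta))$ on the cube and has mean less than $x/18$. After averaging over permutations within each row, it has the form $P_m(z(\zeta))$ with $\deg P_m\le2r+1$. It is nonnegative, so by (1) its $L_2$ norm is bounded independently of $m$.

For uniform $\zeta$, the moments of $z(\zeta)$ converge to the Gaussian ones, whose moment matrix is positive definite. Thus the coefficients of $P_m$ stay bounded, and a subsequence converges to a polynomial $P$. The values of $z(\zeta)$ become dense, so $P\ge\Phi$ on $\mathbb R^{K'}$. The Gaussian mean of $P$ is at most $x/18$. Hence

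$$\mathbb E\Phi(G)\le\mathbb EP(G)\le x/18 ,$$

which contradicts (7). This proves the claim.

The linear program for $\zeta$ has rational data after scaling its objective, so the law of $\zeta$ can be taken rational. Let $c$ be the signed row of $H$ that attains $\Phi(z(\zeta))$, with each coordinate repeated $m$ times. It takes at most $2K'\le K$ values. With $d=K'm$, we have $\langle\zeta,c\rangle=\sqrt d\,\Phi(z(\zeta))$, so the design has value at least

$$x^2/18^2\ge rK^{1/r}/1000 .$$

Only the values $r<L$ occur here, so the length is bounded by a function of $K$. ∎
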